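# Approximation Bounds for Cooperative Cuts by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jegelka and Bilmes showed that a minimum cut with a submodular edge cost, given by an oracle, cannot be approximated within $o(\sqrt{m/\log m})$ in polynomial time on graphs with $m$ edges. We prove this by a short count. The proof uses no concentration inequality or auxiliary lemma, and its only estimate comes from the binomial theorem. It gives an explicit statement: on $6br^2$ edges, beating the factor $r$ takes at least $2^b$ queries. We also derive their $n/2$-approximation for graphs with $n$ nodes without polymatroidal flows.

## 1. Introduction

Finding the most probable state of a binary random field means minimizing an energy over $\{0,1\}$-vectors. If the energy is the weight of a cut in a graph, a minimum cut solves the problem. Jegelka & Bilmes (2011a) enlarged this class of energies by charging the cut edges jointly, through a submodular function. Inference then becomes hard. Their main hardness result (Jegelka & Bilmes, 2011b, Theorem 7; 2017, Theorem 1) rules out approximation factors of $o(\sqrt{m/\log m})$.

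Their proof follows Goemans et al. (2009) and Svitkina & Fleischer (2008). It hides a random cheap cut, determines which queries are most likely to detect it, bounds that probability by a Chernoff inequality, and applies an indistinguishability lemma.

We keep their graph and their family of cost functions, and shorten the analysis. We run the algorithm first, and let each query mark some small sets of edges. There are so few marked sets that some cut contains none of them. That cut can then be made cheap without changing any answer.

### 1.1. The cut model

**Definition 1** (Minimum cooperative cut). *An instance consists of a graph $\mathcal G=(\mathcal V,\mathcal E)$, distinct terminals $s,t$, and a nondecreasing submodular function $f:2^{\mathcal E}\to\mathbb R_+$ with $f(\emptyset)=0$. A cut is an edge set that meets every $(s,t)$-path. The task is to find a cut $C$ minimizing $f(C)$.*

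### 1.2. Preliminaries and notation

Write $m=|\mathcal E|$ and $n=|\mathcal V|$. A set function $f$ is *submodular* if the marginal cost $f(C\cup\{e\})-f(C)$ of $e\notin C$ never increases as $C$ grows. If also $f(\emptyset)=0$ and all marginal costs are $0$ or $1$, it is a *matroid rank function*.

An algorithm knows the graph and learns about $f$ only by querying values $f(C)$. Queries may be adaptive and may be arbitrary edge sets. The algorithm has *factor* $\alpha$ if it always returns a cut costing at most $\alpha$ times the optimum.

## 2. Hardness

We first state the bound for finite parameters. It holds for both directed and undirected graphs.

**Theorem 1.** *Let $b,r,m$ be positive integers with $m\ge 6br^2$. There is a graph with $m$ edges on which every deterministic algorithm making at most $q<2^b$ queries has factor at least $r$, even if the cost is a matroid rank function.*

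*Proof.* Join $s$ to $t$ by $\ell=rb$ internally disjoint paths, with at least $6r$ edges each and $m$ edges in total. A minimal cut picks one edge from each path. For $R\subseteq\mathcal E$, let

$$f_R(C)=\min\bigl\{\ell,\ |C\setminus R|+\min\{b,|C\cap R|\}\bigr\}.$$

The marginal cost of $e\notin C$ is $1$ if $f_R(C)<\ell$ and, in addition, $e\notin R$ or $|C\cap R|<b$. Otherwise it is $0$. The condition for cost $1$ passes from $C$ to its subsets, so $f_R$ is a matroid rank function.

Run the algorithm on $f_\emptyset(C)=\min\{\ell,|C|\}$, and treat its output as one more query. In each queried set $C$, choose a subset $K$ of size $f_\emptyset(C)\le\ell$, and *mark* all $b$-element subsets of $K$. By the binomial theorem, the number of sets marked per query is at most

$$\binom{rb}{b}\le r^b\Bigl(1+\frac1r\Bigr)^{rb}<(3r)^b .$$

Any $b$ edges lie together in at most a fraction $(6r)^{-b}$ of the minimal cuts: either two of them share a path, or they fix the choice on $b$ paths. So the fraction of minimal cuts that contain a marked set is less than

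$$(q+1)\,\frac{(3r)^b}{(6r)^b}=\frac{q+1}{2^b}\le 1. \tag{1}$$

Hence some minimal cut $R$ contains no marked set. For every query $C$, the chosen subset $K$ then has $|K\cap R|<b$, and so

$$f_\emptyset(C)=|K|=f_R(K)\le f_R(C)\le f_\emptyset(C). \tag{2}$$

On $f_R$, the algorithm therefore receives the same answers and returns the same cut. That cut has at least $\ell$ edges, so by (2) it costs $\ell=rb$. The cut $R$ costs $b$. □

The count also covers randomized algorithms. For each fixed outcome of the random bits, (1) and (2) show that the algorithm beats the factor $r$ on $f_R$ for less than a fraction $(q+1)2^{-b}$ of the minimal cuts $R$. Averaging over the bits gives one $R$ on which it does so with probability below $(q+1)2^{-b}$.

The theorem of Jegelka and Bilmes follows by substitution.

**Corollary 2.** *Every algorithm for minimum cooperative cut that makes polynomially many queries has factor $\Omega(\sqrt{m/\log m})$. This includes randomized algorithms with constant success probability, and it also holds with $n$ in place of $m$.*

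*Proof.* Given a polynomial query bound $q=q(m)$ and a large $m$, take

$$b=\lceil\log_2 (m(q+1))\rceil=O(\log m),\qquad r=\bigl\lfloor\sqrt{m/(6b)}\bigr\rfloor=\Omega\bigl(\sqrt{m/\log m}\bigr).$$

Then $m\ge6br^2$ and $(q+1)2^{-b}\le 1/m$, so Theorem 1 and the remark after it apply. The graph has $n=m-\ell+2=\Theta(m)$ nodes, since $\ell\le m/6$. □

## 3. Approximation without flows

This section is independent of the lower bound. It treats the accompanying upper bound (Jegelka & Bilmes, 2011b, Lemma 2 and Theorem 3).

Let $\mathcal G$ be directed and loopless, and let $\delta^+v$ and $\delta^-v$ be the edges leaving and entering $v$. Jegelka and Bilmes define the surrogate cost

$$\hat f(C)=\min\sum\nolimits_{v\in\mathcal V}f(C_v).$$

The minimum is over all assignments of each edge of $C$ to one of its endpoints, and $C_v$ is the set of edges assigned to $v$.

They minimize $\hat f$ using the max-flow min-cut theorem of Lawler & Martel (1982) and a flow algorithm that calls submodular minimization as a subroutine. We use only the subroutine: *a submodular function given by a value oracle can be minimized over all subsets of its ground set in strongly polynomial time* (Schrijver, 2000).

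**Theorem 3.** *A cut $\widehat C$ minimizing $\hat f$ can be found by one unconstrained submodular minimization. Let $C^*$ be an inclusion-minimal optimal cut for $f$, with set of tails $\Delta_s$ and set of heads $\Delta_t$. Then*

$$f(\widehat C)\le\min\{|\Delta_s|,|\Delta_t|\}\,f(C^*)\le\tfrac n2 f(C^*).$$

*Proof.* We put the edges, as well as the nodes, on one side or the other. For $Z\subseteq\mathcal V\cup\mathcal E$ with $s\in Z$ and $t\notin Z$, define

$$D_v=\begin{cases}\delta^+v\setminus Z& \text{if } v\in Z,\\ \delta^-v\cap Z& \text{if } v\notin Z,\end{cases}\qquad g(Z)=\sum_{v\in\mathcal V} f(D_v).$$

The function $Z\mapsto\mathbf 1[v\notin Z]\,f(\delta^-v\cap Z)$ is submodular. Indeed, the marginal cost of $v$ is $-f(\delta^-v\cap Z)$. That of an edge in $\delta^-v$ is $\mathbf 1[v\notin Z]$ times a nonnegative marginal cost of $f$, and all others vanish. None of these increases with $Z$. The function $\mathbf 1[v\in Z]\,f(\delta^+v\setminus Z)$ has the same form in the complement of $Z$, so it is submodular too. Summing shows that $g$ is submodular.

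The sets $D_v$ are disjoint, since an edge can belong to the set of its tail only if it is outside $Z$, and to that of its head only if it is inside. Their union $D(Z)$ is a cut: an $(s,t)$-path, read as an alternating list of nodes and edges, must step out of $Z$, and the edge in that step belongs to $D(Z)$. By definition, $\hat f(D(Z))\le g(Z)$.

Conversely, take a cut $C$ with an optimal assignment $(C_v)$. Let $X$ be the set of nodes reachable from $s$ without using $C$, and put

$$Z=X\cup\bigcup\nolimits_{u\in X}(\delta^+u\setminus C_u).$$

For $v\in X$ we have $D_v\subseteq C_v$. For $v\notin X$, an edge of $D_v$ leaves $X$, so it lies in $C$, and it is not assigned to its tail. Again $D_v\subseteq C_v$. Thus $g(Z)\le\hat f(C)$. It follows that if $\widehat Z$ minimizes $g$, then $\widehat C=D(\widehat Z)$ minimizes $\hat f$ over all cuts.

Finally, subadditivity of $f$ gives $f(\widehat C)\le\hat f(\widehat C)\le\hat f(C^*)$. Assigning all edges of $C^*$ to their tails, or all to their heads, gives $\hat f(C^*)\le\min\{|\Delta_s|,|\Delta_t|\}f(C^*)$. A minimal cut consists of the edges leaving a node set, so $\Delta_s$ and $\Delta_t$ are disjoint and one of them has at most $n/2$ nodes. □

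## 4. Discussion

The parallel paths in Theorem 1 are due to Jegelka & Bilmes (2011b). The functions $f_R$ go back to Goemans et al. (2009) and Svitkina & Fleischer (2008), who also use the device of replaying an algorithm on a second oracle. Iyer et al. (2013) extend that scheme to costs of bounded curvature. Counting $b$-element subsets is a standard tool, familiar from balls-into-bins estimates and from elementary proofs of tail bounds (Schmidt et al., 1995; Linial & Luria, 2014).

Our contribution to the lower bound is the shorter analysis. Compared with the proof in Jegelka & Bilmes (2017), three steps disappear.

1. *Finding the most informative query size.* A tail bound for $|C\cap R|$ cannot handle large queries such as $C=\mathcal E$. The earlier proof therefore describes where the two costs differ, and argues by cases that a difference is likeliest at $|C|=\ell$. Line (2) treats all sizes at once.
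2. *The Chernoff bound.* We need only the fraction of minimal cuts containing $b$ given edges. The integers $b$ and $r$ replace the auxiliary asymptotic parameter.
3. *The reduction from approximating to distinguishing.* Counting the output as a query gives its cost directly.

For Theorem 3, the surrogate $\hat f$ and the closing inequalities are those of Jegelka and Bilmes, and only the minimization of $\hat f$ differs. The function $g$ is a discrete relative of the convex programs of Chekuri et al. (2012), which split the length of an edge between its endpoints. We claim no gain in running time over the flow algorithm.

## References

Chekuri, C., Kannan, S., Raja, A., and Viswanath, P. Multicommodity flows and cuts in polymatroidal networks. In *ITCS*, 2012. arXiv:1110.6832.

Goemans, M. X., Harvey, N. J. A., Iwata, S., and Mirrokni, V. Approximating submodular functions everywhere. In *SODA*, 2009.

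Iyer, R., Jegelka, S., and Bilmes, J. Curvature and optimal algorithms for learning and minimizing submodular functions. In *NIPS*, 2013. arXiv:1311.2110.

Jegelka, S. and Bilmes, J. Submodularity beyond submodular energies: coupling edges in graph cuts. In *CVPR*, 2011a.

Jegelka, S. and Bilmes, J. Approximation bounds for inference using cooperative cuts. In *ICML*, 2011b.

Jegelka, S. and Bilmes, J. Graph cuts with interacting edge weights: examples, approximations, and algorithms. *Mathematical Programming*, 162:241–282, 2017. arXiv:1402.0240.

Lawler, E. L. and Martel, C. U. Computing maximal "polymatroidal" network flows. *Mathematics of Operations Research*, 7(3):334–347, 1982.

Linial, N. and Luria, Z. Chernoff's inequality – a very elementary proof. arXiv:1403.7739, 2014.

Schmidt, J. P., Siegel, A., and Srinivasan, A. Chernoff–Hoeffding bounds for applications with limited independence. *SIAM Journal on Discrete Mathematics*, 8(2):223–250, 1995.

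Schrijver, A. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80:346–355, 2000.

Svitkina, Z. and Fleischer, L. Submodular approximation: sampling-based algorithms and lower bounds. In *FOCS*, 2008. arXiv:0805.1071.
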